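\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bfp}{{\boldsymbol p}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\DeclareMathOperator{\alt}{alt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Short Proofs for Levenshtein Balls\\ with Radius One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bar-Lev, Etzion, and Yaakobi determined the largest binary balls with radius one in the Fixed Length Levenshtein (FLL) metric, together with all their centers. We give a short, self-contained proof of this theorem for every length. A ball is counted by sorting its words by the first and last positions where they differ from the center. The count is then maximized by a cancellation in a single sum. The same count gives the non-binary maximum and the average size for radius one. We also derive the extremal sizes of maximal binary anticodes with diameter one.
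\end{abstract}

\section{Introduction}

Deletions and insertions are common errors in DNA storage, and bounds on codes that correct them depend on how many words can be confused with a given word. The {\bf\emph{Fixed Length Levenshtein (FLL) distance}} $d_\ell(\bfx,\bfy)$ between $m$-ary words of length $n$ is the least $t$ for which they have a common subsequence of length $n-t$. The size of a ball in this metric varies with its center, even for radius one.

Sala and Dolecek~\cite{SD13} expressed the size of a ball with radius one through the runs and the alternating segments of its center. Bar-Lev, Etzion, and Yaakobi~\cite{BEY21} used their formula to find the maximum and average sizes, with full proofs in~\cite{BEY23}. The difficult case of the maximum is the binary one~\cite[Theorem~4]{BEY21}, which we call the main theorem. It says that a binary word is the center of a largest ball exactly when its maximal alternating segments are as equal in length as possible and their number is an integer nearest to $\frac12\sqrt{2n+1}$.

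The known proof has two parts, and we replace both.

The first part is the size formula. In~\cite{SD13}, and in the extension to bursts by Xi, Sun, and Ge~\cite{XSG25}, the ball is written as a union of insertion spheres, one for each run, and their intersections are analyzed for inclusion--exclusion. We split the ball into disjoint classes instead, and each class can be listed directly. The tool is a well-known description of words at distance one (Lemma~\ref{lem:window}); see \cite[proof of Lemma~8]{CKK12}, \cite{CKNY20}, and \cite[Lemma~2.5]{XSG25}.

The second part is the optimization. In~\cite{BEY23}, an exchange argument finds the best word with $\alpha$ segments. The size of its ball is written in terms of $\lceil n/\alpha\rceil$ and $n \bmod \alpha$, and these expressions are compared for consecutive values of $\alpha$. We write this size as
$$n^2+n+1-\sum_{j=0}^{n-1}\lfloor \alpha+j/\alpha\rfloor .$$
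In the difference of two such sums, terms cancel in pairs and the remaining terms have one sign. This compares any two values of $\alpha$, with no cases depending on residues.

No earlier result is assumed in our proofs. Two formulas in the arXiv text of~\cite{BEY21} contain slips, one of which was corrected by Wang and Wang~\cite{WW22}. We prove the correct forms and record the differences after Theorems~\ref{thm:main} and~\ref{thm:avg}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:size} counts the ball. Section~\ref{sec:balls} proves the main theorem and also treats larger alphabets and the average. Section~\ref{sec:anti}, which is not needed for the main theorem, derives the anticode results of~\cite{BEY21} from Lemma~\ref{lem:window}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $n\ge1$, $m\ge2$, and $\Z_m=\{0,\ldots,m-1\}$. For $\bfx\in\Z_m^n$ we write $\bfx_{[i,j]}=x_i\cdots x_j$, which is empty if $j<i$. The ball with radius one centered at $\bfx$ is
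$$L_1(\bfx)\triangleq\{\bfy\in\Z_m^n : d_\ell(\bfx,\bfy)\le1\}.$$
The number of \emph{runs} of $\bfx$ is $\rho(\bfx)=1+|\{h: x_h\ne x_{h+1}\}|$. A segment $\bfx_{[i,j]}$ is \emph{alternating} if it is a nonempty prefix of $\sigma\tau\sigma\tau\cdots$ for some symbols $\sigma\ne\tau$. Let $\alt(\bfx)$ be the number of pairs $i<j$ for which $\bfx_{[i,j]}$ is alternating. These segments need not be maximal; for example, $\alt(0010)=3$.

\begin{definition}
The \textbf{window} of two distinct words of the same length is the interval $[i,j]$ from the first to the last position in which they differ.
\end{definition}

\begin{lemma}
\label{lem:window}
Let $\bfx,\bfy\in\Z_m^n$ be distinct words with window $[i,j]$. Then $\bfy\in L_1(\bfx)$ if and only if
$$\bfy_{[i,j-1]}=\bfx_{[i+1,j]}\quad\text{or}\quad \bfy_{[i+1,j]}=\bfx_{[i,j-1]}.$$
\end{lemma}

\begin{IEEEproof}
Under the first equality, deleting $x_i$ from $\bfx$ and $y_j$ from $\bfy$ gives the same word. The second equality is symmetric. Conversely, suppose that deleting $x_k$ and $y_l$ gives the same word, and by symmetry let $k\le l$. Then $\bfx$ and $\bfy$ agree outside $[k,l]$, so $[i,j]\subseteq[k,l]$. Also $y_h=x_{h+1}$ for $k\le h<l$, which implies the first equality.
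\end{IEEEproof}

\section{The Size of a Ball}
\label{sec:size}

The next identity is an equivalent form of the formula of~\cite{SD13}. A form indexed by pairs of positions also appears in~\cite[Theorem~3.3]{XSG25}.

\begin{lemma}
\label{lem:size}
Every $\bfx\in\Z_m^n$ satisfies
$$|L_1(\bfx)|=1+(m-1)\,n\,\rho(\bfx)-\alt(\bfx).$$
\end{lemma}

\begin{IEEEproof}
Let $b_h=1$ if $x_h\ne x_{h+1}$, and $b_h=0$ otherwise. We count the words $\bfy\ne\bfx$ of the ball whose window with $\bfx$ is $[i,j]$. For $i=j$ there are $m-1$. For $i<j$, Lemma~\ref{lem:window} says that $\bfy_{[i,j]}$ is any word of the form
$$x_{i+1}\cdots x_j\,\sigma\qquad\text{or}\qquad \tau\,x_i\cdots x_{j-1}$$
that differs from $\bfx_{[i,j]}$ at both ends. The first form gives $(m-1)b_i$ words and the second gives $(m-1)b_{j-1}$. The two forms coincide exactly when $\tau=x_{i+1}$, $\sigma=x_{j-1}$, and $x_h=x_{h+2}$ for $i\le h\le j-2$. So one word is counted twice if $\bfx_{[i,j]}$ is alternating, and none otherwise. Including $\bfx$ itself, we get
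$$|L_1(\bfx)|=1+(m-1)\Big(n+\sum_{i<j}(b_i+b_{j-1})\Big)-\alt(\bfx).$$
Each $b_h$ occurs $n-h$ times as $b_i$ and $h$ times as $b_{j-1}$, so the sum equals $n(\rho(\bfx)-1)$.
\end{IEEEproof}

Windows with $i<j$ occur exactly when some $b_h$ is $1$. Hence the minimum of $|L_1(\bfx)|$ is $1+(m-1)n$, and it is attained exactly by the constant words.

\section{Maximum and Average Sizes}
\label{sec:balls}

\subsection{Binary Balls with Maximum Size}

Cutting $\bfx\in\Z_2^n$ between every two equal adjacent symbols splits it into its maximal alternating segments. Denote their number by $a(\bfx)$, so that $\rho(\bfx)=n+1-a(\bfx)$. Any list of positive lengths with sum $n$ arises from some word.

\begin{definition}[\cite{BEY21}]
A word $\bfx\in\Z_2^n$ is \textbf{$\alpha$-balanced} if $a(\bfx)=\alpha$ and the lengths of any two of its maximal alternating segments differ by at most one.
\end{definition}

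Such words exist for all $1\le\alpha\le n$. For every positive integer $\alpha$, let
$$F(\alpha)\triangleq\sum_{j=0}^{n-1}\left\lfloor\alpha+\frac{j}{\alpha}\right\rfloor .$$

\begin{lemma}
\label{lem:balanced}
If $\bfx\in\Z_2^n$ and $a(\bfx)=\alpha$, then
$$|L_1(\bfx)|\le n^2+n+1-F(\alpha),$$
with equality if and only if $\bfx$ is $\alpha$-balanced.
\end{lemma}

\begin{IEEEproof}
Label the positions of each maximal alternating segment $0,1,2,\ldots$ from the left. The label of a position counts the alternating segments of length at least two that end there, so the labels sum to $\alt(\bfx)$. Sort them as $\lambda_0\le\cdots\le\lambda_{n-1}$. By Lemma~\ref{lem:size},
$$|L_1(\bfx)|=n^2+n+1-\sum_{j=0}^{n-1}(\alpha+\lambda_j).$$
Each value occurs at most $\alpha$ times, so $\lambda_j\ge\lfloor j/\alpha\rfloor$. Equality holds for all $j$ exactly when every value below the largest label occurs in all $\alpha$ segments, that is, when $\bfx$ is $\alpha$-balanced.
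\end{IEEEproof}

\begin{lemma}
\label{lem:compare}
For integers $1\le\alpha<\beta$, the difference $F(\alpha)-F(\beta)$ has the same sign (negative, zero, or positive) as $n-2\alpha\beta$.
\end{lemma}

\begin{IEEEproof}
Let $N=\alpha\beta$. The difference is $\sum_{j=0}^{n-1}g(j)$, where
$$g(j)=\lfloor\alpha+j/\alpha\rfloor-\lfloor\beta+j/\beta\rfloor .$$
Without the floors this expression is $(\beta-\alpha)(j-N)/N$. The floor is monotone, so $g(j)\le0$ for $j\le N$ and $g(j)\ge0$ for $j\ge N$. Moreover, $g(2N)=-g(0)=\beta-\alpha>0$.

If $j+j'=2N-1$, then the remainders of $j$ and $j'$ modulo $\alpha$ sum to $\alpha-1$, so $\lfloor j/\alpha\rfloor+\lfloor j'/\alpha\rfloor=2\beta-1$. Likewise $\lfloor j/\beta\rfloor+\lfloor j'/\beta\rfloor=2\alpha-1$. Hence
$$g(j)+g(j')=0 .$$
Cancel all such pairs in the sum. If $n<2N$, the remaining terms have $j<N$ and include $g(0)$, so the sum is negative. If $n=2N$, nothing remains. If $n>2N$, the remaining terms have $j\ge2N$ and include $g(2N)$, so the sum is positive.
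\end{IEEEproof}

The main theorem follows from these two lemmas.

\begin{theorem}
\label{thm:main}
For $n\ge1$, let $\mathsf T(n)$ be the set of the one or two integers nearest to $\frac12\sqrt{2n+1}$. A word $\bfx\in\Z_2^n$ maximizes $|L_1(\bfx)|$ if and only if it is $\alpha$-balanced for some $\alpha\in\mathsf T(n)$. For any such $\alpha$ the maximum is $n^2+n+1-F(\alpha)$. With $c=\lceil n/\alpha\rceil$ and $k=n-\alpha(c-1)$, this equals
\begin{multline}
\label{eq:max}
(n+1-\alpha)(n-1)+2\\
-\frac{k}{2}(c-1)(c-2)-\frac{\alpha-k}{2}(c-2)(c-3).
\end{multline}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:compare}, a positive integer $\alpha$ minimizes $F$ if and only if
$$2\alpha(\alpha-1)\le n\le2\alpha(\alpha+1).$$
This is the condition $(2\alpha-1)^2\le2n+1\le(2\alpha+1)^2$, that is, $\alpha\in\mathsf T(n)$. Every such $\alpha$ is at most $n$, so $\alpha$-balanced words exist. Lemma~\ref{lem:balanced} now gives the maximum and all the maximizers.

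An $\alpha$-balanced word has $k$ segments of length $c$ and $\alpha-k$ of length $c-1$. A segment of length $s$ contributes $\binom s2=(s-1)+\frac12(s-1)(s-2)$ to $\alt(\bfx)$, and the terms $s-1$ sum to $n-\alpha$. Substituting in Lemma~\ref{lem:size} gives~\eqref{eq:max}.
\end{IEEEproof}

\noindent{\bf Note:} The display in \cite[Theorem~4]{BEY21} begins with $n^2-n(\alpha+1)+\alpha+2$, which is too small by $n-1$. Expression~\eqref{eq:max} agrees with the lemma on balanced words in that paper. For example, $L_1(010)=\Z_2^3\setminus\{111\}$ has $7$ words, while the display gives $5$.

\smallskip
We have $F(\alpha)=n\alpha+n^2/(2\alpha)+O(n)$, and $\alpha=\sqrt{n/2}+O(1)$ for $\alpha\in\mathsf T(n)$. This gives the asymptotic form.

\begin{corollary}
As $n\to\infty$,
$$\max_{\bfx\in\Z_2^n}|L_1(\bfx)|=n^2-\sqrt2\,n^{3/2}+O(n).$$
\end{corollary}

\subsection{Non-Binary Balls with Maximum Size}

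This case was stated in~\cite{SGD14}, and the deduction from the size formula is essentially that of~\cite{BEY23}.

\begin{theorem}
For $m\ge3$, the maximum of $|L_1(\bfx)|$ over $\Z_m^n$ is $(m-1)n^2-n+2$. It is attained exactly when $x_i\ne x_j$ for all $i,j$ with $1\le j-i\le2$.
\end{theorem}

\begin{IEEEproof}
There are $\rho(\bfx)-1$ alternating segments of length two, so Lemma~\ref{lem:size} gives
$$|L_1(\bfx)|\le2+\rho(\bfx)\big((m-1)n-1\big)\le (m-1)n^2-n+2.$$
Both bounds are tight exactly when no alternating segment has length three and $\rho(\bfx)=n$. This is the stated condition, and $012012\cdots$ satisfies it.
\end{IEEEproof}

\subsection{The Average Size}

As in~\cite{XSG25}, we apply linearity of expectation to pairs of positions.

\begin{theorem}
\label{thm:avg}
If $\bfx$ is uniformly distributed on $\Z_m^n$, then
$$\E\,|L_1(\bfx)|=\frac{(m-1)^2}{m}\,n^2-\frac nm+2+\sum_{h=1}^{n-1}m^{-h}.$$
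\end{theorem}

\begin{IEEEproof}
For $i<j$, the segment $\bfx_{[i,j]}$ is alternating with probability $(m-1)/m^{j-i}$. For fixed $i$ these probabilities sum to $1-m^{-(n-i)}$. Thus $\E\alt(\bfx)=n-1-\sum_{h=1}^{n-1}m^{-h}$. Also $\E\rho(\bfx)=1+(n-1)(m-1)/m$. Substitute both in Lemma~\ref{lem:size}.
\end{IEEEproof}

\noindent{\bf Note:} This is the corrected value of~\cite{WW22}. The expression in \cite[Theorem~5]{BEY21} is larger by $m^{-n}$.

\section{Maximal Binary Anticodes}
\label{sec:anti}

Write $\bfx\sim\bfy$ if $d_\ell(\bfx,\bfy)\le1$. A set $\cA\subseteq\Z_2^n$ is an \emph{anticode with diameter one} if $\bfx\sim\bfy$ for all $\bfx,\bfy\in\cA$. It is \emph{maximal} if no word can be added to it. For other alphabets and diameters, the maximum size for large $n$ is studied in~\cite{YGS27}.

The upper bound below is proved in~\cite{BEY21} by an analysis of suffixes. A shorter argument, due to Cullina, Kulkarni, and Kiyavash~\cite[Theorem~5]{CKK12}, rests on Levenshtein's use of the Varshamov--Tenengolts checksum~\cite{L66}. We include their argument for completeness and claim no improvement on it.

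\begin{theorem}
The largest anticode with diameter one in $\Z_2^n$ has $n+1$ words.
\end{theorem}

\begin{IEEEproof}
Let $v(\bfx)=\sum_h hx_h$. Take distinct $\bfx\sim\bfy$ with window $[i,j]$. By Lemma~\ref{lem:window} we may assume that $\bfy_{[i,j-1]}=\bfx_{[i+1,j]}$, and then
$$v(\bfx)-v(\bfy)=i(x_i-y_j)+\sum_{h=i+1}^{j}(x_h-y_j).$$
The terms are all nonnegative or all nonpositive, and $x_j\ne y_j$. So $0<|v(\bfx)-v(\bfy)|\le j\le n$, and $v$ is injective modulo $n+1$ on an anticode. The words with at most one $1$ attain the bound.
\end{IEEEproof}

The condition in Lemma~\ref{lem:window} involves only the window, and it passes to subintervals. This has two consequences.
\begin{itemize}
\item[(a)] Adding or removing a common prefix or suffix does not change whether $\bfx\sim\bfy$.
\item[(b)] If $\sigma\bfx\sim\tau\bfy$ for symbols $\sigma,\tau$, then $\bfx\sim\bfy$.
\end{itemize}

\begin{theorem}
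For $n\ge3$, the smallest maximal anticode with diameter one in $\Z_2^n$ has four words.
\end{theorem}

\begin{IEEEproof}
Suppose that $\cA$ is maximal and $|\cA|\le3$. A word of length $n-1$ has $n+1\ge4$ supersequences of length $n$: insert before one of its symbols the opposite symbol, or append either symbol. These form an anticode. So the words of $\cA$ have no common subsequence of length $n-1$, and in particular $|\cA|=3$. Remove their longest common prefix and suffix. By~(a), this leaves a maximal anticode $\cB\subseteq\Z_2^r$ of three words, where $r\ge2$, with no common subsequence of length $r-1$.

Up to complementation, $\cB=\{1\bfx,0\bfy,0\bfz\}$. By (a) and~(b), $\cB\cup\{0\bfx\}$ is an anticode, so $0\bfx\in\cB$. Thus two words of $\cB$ differ only in their first symbol. By reversal, two differ only in their last symbol. Hence, again up to complementation,
$$\cB=\{0\bfu\tau,\ 1\bfu\tau,\ 0\bfu\bar\tau\},\qquad \bar\tau=1-\tau.$$
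Lemma~\ref{lem:window} for the last two words gives $\bfu\tau=0\bfu$ or $1\bfu=\bfu\bar\tau$. The first equality would give a common subsequence of length $r-1$. So only the second holds, which forces $\bfu=1^{r-2}$, $\tau=0$, and $r\ge3$. But then $101^{r-2}$ can be added to $\cB$, a contradiction.

For tightness we use the example of~\cite{BEY23}, the anticode $\{\bfp010,\bfp011,\bfp101,\bfp110\}$ with $\bfp=0^{n-3}$. Suppose that a new word $\bfw$ can be added. It does not begin with $\bfp$, by~(a) and
$$000\not\sim011,\quad 100\not\sim011,\quad 001\not\sim110,\quad 111\not\sim010 .$$
Since $\bfw\sim\bfp011$, it therefore arises from $\bfp01$ or $\bfp11$ by inserting a $1$ before a symbol of $\bfp$. Since $\bfw\sim\bfp010$, it has at most two ones. Thus $\bfw=0^s10^t1$ with $t\ge2$. After one deletion such a word neither contains adjacent ones nor ends in $10$. After one deletion $\bfp110$ does at least one of these, so $\bfw\not\sim\bfp110$, a contradiction.
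\end{IEEEproof}

\end{document}
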